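# A Short Proof of Moderate Deviations in $L_1(\mathbb R^d)$ for a Kernel Test of Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the two moderate deviation theorems of Xu, Ding and Zhou for $f_n(x)-f_n(-x)$, where $f_n$ is a kernel density estimator, under their moment and bandwidth conditions. The functional theorem needs the density to be symmetric but not continuous. The theorem for the $L_1$ norm needs neither property. The published functional theorem is false in two degenerate cases, both with infinite rate. We give counterexamples for these and prove it in all other cases.

**Keywords:** symmetry test; kernel density estimator; moderate deviations; bounded differences

**2010 Mathematics Subject Classification:** 60F10; 62G07

## §1. Introduction and Main Results

Consider independent observations $X_1,X_2,\ldots$ from a density $f$ on $\mathbb R^d$. Fix a kernel $K\geqslant0$ with $\int K=1$, and positive numbers $a_n,b_n$ such that

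$$a_n\to0,\qquad na_n^d\to\infty,\qquad t_n:=\frac{b_n}{n}\to0,\qquad s_n:=\frac{b_n^2}{n}=nt_n^2\to\infty. \tag{1}$$

Put $K_n(x)=a_n^{-d}K(x/a_n)$ and $T\varphi(x)=\varphi(x)-\varphi(-x)$, so that $\|T\varphi\|_1\leqslant2\|\varphi\|_1$. The kernel estimator and the normalized symmetry statistic are the random elements of $L_1=L_1(\mathbb R^d)$ given by

$$f_n(x)=\frac1n\sum_{i=1}^nK_n(x-X_i),\qquad Z_n=\frac1{t_n}T(f_n-\mathsf Ef_n). \tag{2}$$

Large deviations of $f_n$ in $L_1$ were studied by Louani [1] and by Lei, Wu and Xie [2], and moderate deviations by Gao [3]. He and Gao [4] treated the symmetry statistic in the uniform norm for $d=1$. Xu, Ding and Zhou [5] adapted the method of [3] to $Z_n$ and $\|Z_n\|_1$. Their proof uses a law of large numbers for a likelihood ratio, a reduction to rectangular kernels, Devroye's partition, and several estimates from [3].

We replace these steps by three short arguments.

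- For the lower bound, we keep the change of measure of [3, 5] and control its cost by Hölder's inequality, in the form used by Atar, Chowdhary and Dupuis [6].
- For the upper bound on the norm, McDiarmid's inequality [7] already gives the exact constant $1/8$. Its use for $L_1$ errors of kernel estimators goes back to Devroye [8].
- For the necessity of the bandwidth condition, the ordinary central limit theorem and Fatou's lemma suffice, in the spirit of Devroye and Györfi [9]. No rate of normal approximation is needed.

The truncation, separation and covering steps in §2 are standard, and versions of them appear in [5]. We use no result of [3] or [5].

The hypotheses are as follows.

**(A1)** $f(x)=f(-x)$.

**(A2)** For some $p>1$, both $\int(1+|x|^{pd})K^2(x)\,\mathrm dx$ and $\int|x|^{pd}f(x)\,\mathrm dx$ are finite.

**(BC)** $n/(b_n^2a_n^d)\to0$, that is, $s_na_n^d\to\infty$.

In [5], condition (A1) also requires $f$ to be continuous and to vanish at infinity. For $g\in L_1$, define

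$$I(g)=\begin{cases}\dfrac18\displaystyle\int\frac{g^2}{f}&\text{if $g$ is odd},\\[2mm]+\infty&\text{otherwise},\end{cases} \tag{3}$$

with $0/0=0$ and $c/0=\infty$ for $c>0$. We write $I(A)=\inf_{g\in A}I(g)$.

**Theorem 1** Assume (A1), (A2) and (BC).

(i) Every open set $G\subset L_1$ satisfies

$$\liminf_{n\to\infty}s_n^{-1}\ln\mathsf P(Z_n\in G)\geqslant-I(G). \tag{4}$$

(ii) Every closed convex set $F\subset L_1$ satisfies

$$\limsup_{n\to\infty}s_n^{-1}\ln\mathsf P(Z_n\in F)\leqslant-I(F). \tag{5}$$

If $G$ is open and convex, then

$$\lim_{n\to\infty}s_n^{-1}\ln\mathsf P(Z_n\in G)=-I(G), \tag{6}$$

provided that $I(G)<\infty$, or $I(\overline G)=\infty$, or $f>0$ almost everywhere.

(iii) If $C\subset L_1$ is compact and $r<I(C)$, then some open set $G\supset C$ satisfies

$$\limsup_{n\to\infty}s_n^{-1}\ln\mathsf P(Z_n\in G)\leqslant-r. \tag{7}$$

In particular, (5) holds for every compact set.

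**Remark 2** Theorem 1 of [5] asserts (6) with no proviso. It also asserts (7) with $r=I(C)-\delta$ for every $\delta>0$. The latter is (iii) when $I(C)<\infty$, but has right side $-\infty$ when $I(C)=\infty$. Both extra assertions are false. To see this, take

$$d=1,\quad f(x)=(1-|x|)_+,\quad K=\tfrac12\mathbf 1_{[-1,1]},\quad a_n=n^{-1/4},\quad b_n=n^{3/4}.$$

All hypotheses of [5] hold.

(a) The open half-space $G=\{\varphi:\int_1^\infty\varphi>0\}$ has $I(G)=\infty$. However,

$$\int_1^\infty Z_n=\frac1{2a_nb_n}\sum_{i=1}^n\operatorname{sgn}(X_i)\,(|X_i|-1+a_n)_+.$$

The summands are independent and symmetric. Their only atom is at $0$ and has mass $1-a_n^2$. Hence $\mathsf P(Z_n\in G)=\frac12[1-(1-a_n^2)^n]\to\frac12$, and the left side of (6) is $0$.

(b) Let $g(x)=\operatorname{sgn}(x)\mathbf 1_{\{|x|<1\}}$ and $C=\{g\}$, so that $I(C)=\infty$. Every open $G\supset C$ contains $g\mathbf 1_{\{|x|<1-\varepsilon\}}$ for some $\varepsilon>0$, and so $I(G)<\infty$. By (4), the left side of (7) is never $-\infty$.

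The second theorem does not require (A1).

**Theorem 3** (i) Assume (A2) and (BC). For $G$ open and $F$ closed in $[0,\infty)$,

$$\liminf_{n\to\infty}s_n^{-1}\ln\mathsf P(\|Z_n\|_1\in G)\geqslant-\inf_{\lambda\in G}\frac{\lambda^2}8, \tag{8}$$

$$\limsup_{n\to\infty}s_n^{-1}\ln\mathsf P(\|Z_n\|_1\in F)\leqslant-\inf_{\lambda\in F}\frac{\lambda^2}8. \tag{9}$$

Consequently,

$$\lim_{n\to\infty}s_n^{-1}\ln\mathsf P(\|Z_n\|_1>\lambda)=-\frac{\lambda^2}8\qquad\text{for all }\lambda>0. \tag{10}$$

(ii) If $K$ is bounded and both $K$ and $f$ have compact support, then (10) is equivalent to (BC). This remains true with $\limsup$ in place of $\lim$ in (10).

## §2. Proof of Theorem 1

Write $\langle h,\varphi\rangle=\int h\varphi$. We use the approximate identity property: $K_n*\varphi\to\varphi$ in $L_1$ for every $\varphi\in L_1$.

**Proof of Theorem 1(i)** Let $g\in G$ have $I(g)<\infty$, and put

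$$u_N=\frac g{2f}\mathbf 1_{\{|g|\leqslant Nf\}}.$$

This function is bounded and odd, so $\int u_Nf=0$. Moreover, $\frac12\int u_N^2f\leqslant I(g)$, and $T(u_Nf)=g\mathbf 1_{\{|g|\leqslant Nf\}}\to g$ in $L_1$. It therefore suffices to apply the next lemma to $u_N$ with $N$ large. □

**Lemma 4** Under (A2) and (BC), $\mathsf E\|Z_n\|_1\to0$. If, in addition, $u$ is bounded and measurable, $\int uf=0$, and $G\subset L_1$ is an open set containing $T(uf)$, then

$$\liminf_{n\to\infty}s_n^{-1}\ln\mathsf P(Z_n\in G)\geqslant-\frac12\int u^2f. \tag{11}$$

**Proof** Take $n$ so large that $a_n\leqslant1$ and $t_n\|u\|_\infty\leqslant1/2$. Define

$$\mathrm d\mathsf Q_n=R_n\,\mathrm d\mathsf P,\qquad R_n=\prod_{i=1}^n[1+t_nu(X_i)].$$

Under $\mathsf Q_n$, the variables $X_1,\ldots,X_n$ are independent with density $(1+t_nu)f\leqslant2f$. Thus

$$\mathsf E^{\mathsf Q_n}Z_n=T(K_n*(uf))\to T(uf)\quad\text{in }L_1, \tag{12}$$

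and $\operatorname{Var}^{\mathsf Q_n}f_n(x)\leqslant2n^{-1}(K_n^2*f)(x)$.

The weight $w(x)=(1+|x|)^{pd}$ satisfies $\int w^{-1}<\infty$ and $w(y+a_nz)\leqslant w(y)w(z)$. By the Cauchy–Schwarz inequality and the substitution $x=y+a_nz$,

$$\begin{aligned}\big(\mathsf E^{\mathsf Q_n}\|Z_n-\mathsf E^{\mathsf Q_n}Z_n\|_1\big)^2&\leqslant\frac8{nt_n^2}\Big(\int w^{-1}\Big)\iint w(x)K_n^2(x-y)f(y)\,\mathrm dx\,\mathrm dy\\&\leqslant\frac8{s_na_n^d}\Big(\int w^{-1}\Big)\Big(\int wK^2\Big)\Big(\int wf\Big)\to0.\end{aligned} \tag{13}$$

The case $u=0$ proves the first assertion. In general, (12) and (13) give $\mathsf Q_n(Z_n\in G)\to1$.

For fixed $q>1$, Hölder's inequality and Taylor's formula give

$$\mathsf Q_n(Z_n\in G)^q\leqslant\mathsf P(Z_n\in G)^{q-1}\,\mathsf ER_n^q,\qquad \mathsf ER_n^q=\Big[1+\frac{q(q-1)}2t_n^2\int u^2f+O(t_n^3)\Big]^n.$$

Take logarithms and divide by $(q-1)s_n$. The left side of (11) is then at least $-\frac q2\int u^2f$. Let $q\downarrow1$. □

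**Proof of Theorem 1(ii)** For (5), we may assume that $F\neq\emptyset$ and $I(F)>0$. Fix $0<r<I(F)$, and let

$$U_r=\{g:I(g)\leqslant r\}=\Big\{2uf:\ u\text{ odd},\ \int u^2f\leqslant2r\Big\}.$$

This is the image of a closed ball of a Hilbert space under a bounded linear map into $L_1$. It is therefore convex and weakly compact.

By the Hahn–Banach theorem, a weakly compact convex set and a disjoint closed convex set are strictly separated by a continuous linear functional. Since $0\in U_r$, we can scale this functional to obtain $h\in L_\infty$ such that

$$\langle h,g\rangle<2r\ \text{ for }g\in U_r,\qquad\{Z_n\in F\}\subset\{\langle h,Z_n\rangle\geqslant2r\}. \tag{14}$$

Both $Z_n$ and the elements of $U_r$ are odd, so we may replace $h$ by its odd part in (14). Then $v:=2\int h^2f$ is less than $r$. Indeed, if $v>0$, the function $g=4\sqrt{r/v}\,hf$ has $I(g)=r$ and $\langle h,g\rangle=2\sqrt{rv}$.

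Put $Y_{n,i}=2\int h(x)K_n(x-X_i)\,\mathrm dx$. Then $|Y_{n,i}|\leqslant2\|h\|_\infty$ and

$$s_n\langle h,Z_n\rangle=t_n\sum_{i=1}^n(Y_{n,i}-\mathsf EY_{n,i}).$$

By Jensen's inequality, $\mathsf EY_{n,1}^2\leqslant4\langle h^2,K_n*f\rangle\to2v<2r$. For large $n$, Markov's inequality and Taylor's formula therefore give

$$\mathsf P(Z_n\in F)\leqslant e^{-2rs_n}\,\mathsf Ee^{s_n\langle h,Z_n\rangle}\leqslant e^{-2rs_n}\big[1+rt_n^2+O(t_n^3)\big]^n=e^{-rs_n+o(s_n)}.$$

Letting $r\uparrow I(F)$ proves (5).

Now let $G$ be open and convex. By (4) and (5), equality (6) holds whenever $I(G)=I(\overline G)$. This is automatic if $I(\overline G)=\infty$.

If $I(G)<\infty$, choose $g_0\in G$ with $I(g_0)<\infty$. For $g\in\overline G$ and $0<\theta<1$, the point $(1-\theta)g+\theta g_0$ lies in $G$. Convexity of $I$ gives $I(G)\leqslant(1-\theta)I(g)+\theta I(g_0)$. Letting $\theta\downarrow0$, we again obtain $I(G)=I(\overline G)$.

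Finally, suppose that $f>0$ almost everywhere and $I(G)=\infty$. Every odd $g\in L_1$ is then the limit of the functions $g\mathbf 1_{\{|g|\leqslant Nf\}}$, which have finite rate. Hence $G$ contains no odd function, and $\mathsf P(Z_n\in G)=0$. □

**Proof of Theorem 1(iii)** We may assume $r>0$. The set $U_r$ is closed and disjoint from $C$. Cover $C$ by finitely many open balls whose closures miss $U_r$, and let $G$ be their union. Applying (5) to each closure and adding the probabilities gives (7). □

## §3. Proof of Theorem 3

McDiarmid's inequality [7] states the following. If $W$ is a function of $n$ independent variables, and changing any one variable changes $W$ by at most $c$, then

$$\mathsf P(|W-\mathsf EW|\geqslant x)\leqslant2e^{-2x^2/(nc^2)},\qquad x>0.$$

Since $\|T[K_n(\cdot-y)]\|_1\leqslant2$ for every $y$, this applies to $W=\|Z_n\|_1$ with $c=4/b_n$. Writing $m_n=\mathsf E\|Z_n\|_1$, we obtain

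$$\mathsf P\big(\big|\|Z_n\|_1-m_n\big|\geqslant x\big)\leqslant2e^{-s_nx^2/8},\qquad x>0. \tag{15}$$

This bound uses none of (A1), (A2) and (BC).

**Proof of Theorem 3(i)** *Lower bound.* Choose an odd function $\sigma$ with $|\sigma|=1$ almost everywhere and $\int\sigma f=0$. For symmetric $f$, take $\sigma(x)=\operatorname{sgn}(x_1)$. For general $f$, take $\sigma(x)=\operatorname{sgn}(x_1)\operatorname{sgn}(|x|-\rho)$. A suitable $\rho\in[0,\infty]$ exists because $\int\sigma f$ is continuous in $\rho$ and has opposite values at $0$ and $\infty$.

For $\lambda\in G$, put $u=\lambda\sigma/2$. Then $T(uf)(x)=u(x)[f(x)+f(-x)]$ has norm $\lambda$, and $\frac12\int u^2f=\lambda^2/8$. Lemma 4, applied to the open set $\{\varphi:\|\varphi\|_1\in G\}$, gives (8).

*Upper bound.* We may assume that $\lambda=\inf F\in(0,\infty)$. By Lemma 4, $m_n\to0$. For large $n$, (15) gives

$$\mathsf P(\|Z_n\|_1\in F)\leqslant2e^{-s_n(\lambda-m_n)^2/8},$$

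which proves (9). Taking $G=(\lambda,\infty)$ and $F=[\lambda,\infty)$ gives (10). □

**Proof of Theorem 3(ii)** The assumptions imply (A2), so (BC) is sufficient by part (i).

Conversely, either form of (10) implies that $\|Z_n\|_1\to0$ in probability. By (15), also $\|Z_n\|_1-m_n\to0$ in probability. Hence $m_n\to0$.

Fix $x\neq0$ such that $x$ and $-x$ are Lebesgue points of $f$. Almost every $x$ has this property. We have $\sqrt{s_na_n^d}\,Z_n(x)=\sum_{i=1}^n(\eta_{n,i}-\mathsf E\eta_{n,i})$, where

$$\eta_{n,i}=\frac1{\sqrt{na_n^d}}\Big[K\Big(\frac{x-X_i}{a_n}\Big)-K\Big(\frac{-x-X_i}{a_n}\Big)\Big].$$

For large $n$, the two terms in brackets cannot both be nonzero. As $K$ is bounded with compact support, the Lebesgue point property gives

$$n\mathsf E\eta_{n,1}^2\to\tau^2(x):=\|K\|_2^2\,[f(x)+f(-x)],\qquad n(\mathsf E\eta_{n,1})^2=O(a_n^d)\to0.$$

Moreover, $|\eta_{n,i}|\leqslant\|K\|_\infty/\sqrt{na_n^d}\to0$ by (1). Lindeberg's central limit theorem shows that $\sqrt{s_na_n^d}\,Z_n(x)$ converges in law to $N(0,\tau^2(x))$. Applying Fatou's lemma first to this convergence in law and then to the integral in $x$, we get

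$$\liminf_{n\to\infty}\sqrt{s_na_n^d}\;m_n\geqslant\sqrt{\frac2\pi}\int\tau(x)\,\mathrm dx>0.$$

Since $m_n\to0$, it follows that $s_na_n^d\to\infty$, which is (BC). □

## References

[1] LOUANI D. Large deviations for the $L_1$-distance in kernel density estimation [J]. *J Statist Plann Inference*, 2000, **90**: 177–182.

[2] LEI L, WU L, XIE B. Large deviations and deviation inequality for kernel density estimator in $L_1(\mathbb R^d)$-distance [C]// *Development of Modern Statistics and Related Topics*. River Edge, NJ: World Scientific, 2003: 89–97.

[3] GAO F Q. Moderate deviations and law of the iterated logarithm in $L_1(\mathbb R^d)$ for kernel density estimators [J]. *Stochastic Process Appl*, 2008, **118(3)**: 452–473.

[4] HE X X, GAO F Q. Moderate deviations and large deviations for a test of symmetry based on kernel density estimator [J]. *Acta Math Sci Ser B*, 2008, **28(3)**: 665–674.

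[5] XU M Z, DING Y Z, ZHOU Y Z. Moderate deviations in $L_1(\mathbb R^d)$ for a test of symmetry based on kernel density estimator [J]. *Chinese J Appl Probab Statist*, 2019, **35(2)**: 141–152.

[6] ATAR R, CHOWDHARY K, DUPUIS P. Robust bounds on risk-sensitive functionals via Rényi divergence [J]. *SIAM/ASA J Uncertain Quantif*, 2015, **3**: 18–33.

[7] MCDIARMID C. On the method of bounded differences [C]// *Surveys in Combinatorics, 1989*. Cambridge: Cambridge University Press, 1989: 148–188.

[8] DEVROYE L. Exponential inequalities in nonparametric estimation [C]// *Nonparametric Functional Estimation and Related Topics*. Dordrecht: Kluwer, 1991: 31–44.

[9] DEVROYE L, GYÖRFI L. *Nonparametric Density Estimation: The $L_1$ View* [M]. New York: Wiley, 1985.
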